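# Continuous Treatment Effects with Arbitrary Surrogate-Dependent Missingness

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a primary outcome is missing with a probability that depends on surrogates, doubly robust dose-response estimators require a small product of errors for the outcome regression and the labeling propensity. We ask how far this requirement can be removed. We leave the labeling propensity arbitrary, apart from positivity, and assume that units have heterogeneous, $\gamma$-smooth potential outcome curves. With finitely many doses, no estimator is uniformly consistent. With a randomized continuous dose, we determine the minimax exponent for every $\gamma>1$ and every number of surrogates. If labeling depends on a single surrogate, the exponent is $\min\{\gamma/(2\gamma+1),\,1-1/\gamma\}$. It equals the oracle exponent exactly when $\gamma\ge(1+\sqrt5)/2$, and above this threshold we obtain asymptotic normality. If labeling depends on $d\ge2$ variables, the exponent is $(\gamma-1)/(2\gamma d)$, so no amount of smoothness restores the oracle rate. The upper bounds use velocity averaging, and the lower bounds use a tomographic construction of potential outcomes.

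## 1 Introduction

Whether a long-term outcome is recorded often depends on a short-term one. A patient is called back because of a laboratory value, or a customer stays in a panel because of early engagement. The rule linking the surrogate to follow-up is seldom known, and it need not be smooth.

Kallus and Mao (2025) developed efficiency theory for this problem with a binary treatment. Zeng et al. (2024a) treated a continuous dose, building on Kennedy et al. (2017). Their Theorem 3 gives asymptotic normality at bandwidth $h$ under two rate conditions. One concerns confounding. The other concerns missingness, and at the target dose $0$ it reads

$$\sup_{|t|\le h}\|\hat\rho-\rho\|_t\,\|\hat\mu-\mu\|_t=o_{\mathbb P}\big((nh)^{-1/2}\big),\tag{1}$$

where $\rho$ is the labeling propensity and $\mu$ is the outcome regression.

Existing theory suggests that a condition of this kind is unavoidable. For binary treatments, no estimator is uniformly consistent when both nuisance functions are unrestricted (Robins and Ritov, 1997; Aronow et al., 2021). Products of errors are optimal in structure-agnostic models (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). Higher-order and kernel methods give other guarantees (Robins et al., 2017; Bonvini and Kennedy, 2022; Kim and Wang, 2026), but they assume regularity in the variables being adjusted for.

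In this paper we show that a continuous dose and a post-treatment surrogate together offer another route. As the dose varies, each unit's surrogate moves, so the labeling rule is averaged along the unit's path. We determine how much this averaging is worth. For unit-level curves with two bounded derivatives, a randomized dose and $q$ surrogates, the minimax rates are as follows, up to factors $n^{o(1)}$.

| Setting | $q=1$ | $q\ge2$ |
|---|---|---|
| Finitely many doses | $1$ | $1$ |
| Continuous dose; labeling depends on surrogates | $n^{-2/5}$ | $n^{-1/(4q)}$ |
| Continuous dose; labeling depends on dose and surrogates | $n^{-1/8}$ | $n^{-1/(4q+4)}$ |

Thus (1) can be deleted without losing the oracle rate in exactly one of these cases. To our knowledge, neither the upper nor the lower bounds for a continuous dose were known. The analytic tool behind the upper bound comes from kinetic theory, and Appendix A says what we borrow.

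Sections 2 and 3 describe the model. Section 4 gives the estimator and its guarantees, Section 5 gives the lower bounds, and Section 6 discusses limitations. All proofs are in Appendix B.

## 2 Setup and Notation

### 2.1 Data Structure

We observe independent copies of $(V,A,S,R,RY)$. Here $V$ is a vector of covariates, $A$ is the dose, $S\in\mathbb R^q$ contains the surrogates, and $R$ indicates that the outcome $Y$ is observed. Each unit has potential outcome curves $t\mapsto(S^t,Y^t)$ on $[-3,3]$.

Labeling depends on a variable $Z$ of dimension $d$. It is *blinded* if $Z=S$, so that $d=q$. It is *unblinded* if $Z=(A,S)$, so that $d=q+1$.

### 2.2 Estimand and Nuisance Functions

The dose-response function is $\theta(t)=\mathbb E[Y^t]$, and we estimate it at the interior dose $0$. Let $\pi(t\mid v)$ and $f_A(t)$ be the conditional and marginal densities of $A$, and put

$$\mu(t,v,s)=\mathbb E[Y^t\mid V=v,S^t=s],\qquad \tau(t,v)=\mathbb E[Y^t\mid V=v],\qquad w(t,v)=\frac{f_A(t)}{\pi(t\mid v)}.$$

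Fix $\gamma>1$ and $r=\lceil\gamma\rceil-1$. The $C^\gamma$ norm bounds all derivatives of order at most $r$ and the $(\gamma-r)$-Hölder constant of the $r$th derivative.

Fix also a positive function $p_0$ on $\mathbb R^q$ such that $\log p_0$ is Lipschitz and $\int p_0^{1/4}<\infty$, for example $e^{-|s|}$. Tile $\mathbb R^q$ by unit cubes $I$ and let $p_I=\int_Ip_0$. Then $\sum_Ip_I^{1/4}<\infty$.

We write $\|\cdot\|_t$ for the $L_2$ norm given $A=t$. The symbol $\mathbb P_n$ denotes a sample average, and $\mathbb P[\cdot]$ denotes expectation over a new unit with training data held fixed. Constants in $\lesssim$ depend only on fixed parameters.

## 3 Identification

Fix $c_0\in(0,1)$ and $C_0<\infty$. Let $\mathcal P$ be the set of laws satisfying the following assumptions.

**Assumption 1.** (Consistency and exchangeability) $(S,Y)=(S^A,Y^A)$, and $A$ is independent of the potential outcome curves given $V$.

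**Assumption 2.** (Continuous dose) Each $\pi(\cdot\mid v)$ is $C_0$-Lipschitz on $\mathbb R$, vanishes outside $[-1,1]$, and is at least $1/C_0$ on $[-1/2,1/2]$.

**Assumption 3.** (Missing at random) $P(R=1\mid V,A,S,Y)=\rho(Z)$ for a measurable function $\rho\ge c_0$.

**Assumption 4.** (Smooth, heterogeneous curves)

- (a) Almost surely, $t\mapsto Y^t$ and $t\mapsto S^t-S^0$ have $C^\gamma$ norm at most $C_0$.
- (b) For each $t$, the vector $J_t=(S^t,\partial_tS^t,\dots,\partial_t^rS^t)$ has a density at most $C_0p_0(s)$, where $s$ is its first block. The density of $S^t$ is at least $p_0/C_0$.

Assumptions 1–3 give the identification formula of Zeng et al. (2024a),

$$\theta(t)=\mathbb E\big\{\mathbb E[\,\mathbb E(Y\mid A=t,V,S,R=1)\mid A=t,V]\big\},$$

for almost every $|t|\le1/2$. Continuity then determines $\theta(0)$.

Assumption 4 is the new ingredient. For $\gamma\le2$, part (b) says that the level and slope of the surrogate have a bounded joint density, as in a random intercept and slope model. The dependence of a unit's outcome curve on its surrogate curve is unrestricted. No smoothness in $s$ is assumed for $\mu$, for $\rho$, or for any density.

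Assumption 4 does not help when the dose is discrete. In this and the other lower bounds, $C_0$ exceeds a constant that depends only on $(\gamma,q,p_0)$.

**Proposition 1.** *There is $c>0$ such that the following holds for every $n$ and every finitely supported distribution on $[-1,1]$. If the dose is randomized according to that distribution, then*

$$\inf_{\hat\theta}\sup_P P\big(|\hat\theta-\theta(0)|\ge c\big)\ge\tfrac12,$$

*where the supremum is over laws satisfying Assumptions 1, 3 and 4.*

The grid of doses may contain $0$ and may be arbitrarily fine.

## 4 Doubly Robust Estimation

We first quantify the averaging effect, then describe the estimator and its properties. The governing exponent is

$$\beta=\begin{cases}1-1/\gamma,&d=1,\\[2pt] \tfrac12(1-1/\gamma),&d\ge2.\end{cases}$$

### 4.1 Averaging over Doses

Here is the intuition for $\beta$. A $\gamma$-smooth curve needs a dose interval of length $\ell=\delta^{1/\gamma}$ to change course by $\delta$. In that interval it crosses about $\ell/\delta$ cells of side $\delta$. When $d\ge2$, different curves cross different cells, and a random pattern averages to $(\delta/\ell)^{1/2}$. When $d=1$, all curves cross the same cells, and only end effects of size $\delta/\ell$ remain.

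To state the result, let $0<h\le1$. Call a random function $W$ *$(I,h)$-admissible* if

- $|W|\lesssim h^{-1}$ and $W$ has Lipschitz constant $\lesssim h^{-2}$;
- $W(t)=0$ unless $|t|\le h$ and $\operatorname{dist}(S^t,I)\le1$.

It may depend on the unit in any way. Define a signed density $\nu_W$ on $\mathbb R^{1+q}$ by

$$\int f\,\nu_W=\mathbb E\int W(t)f(t,S^t)\,dt,$$

and let $\bar\nu_W(s)=\int\nu_W(t,s)\,dt$.

**Lemma 1.** *Under Assumption 4, let $W$ be $(I,h)$-admissible and let $y$ be a shift with $0<|y|\le1/2$.*

*(a) For every $q$,*
$$\|\nu_W(\cdot+y)-\nu_W\|_{L_1}\lesssim p_I\big\{|y|^{(1-1/\gamma)/2}+(|y|/h)^{1/2}\big\}.$$

*(b) If $q=1$ and $\bar\gamma=\min(\gamma,2)$, then*
$$\|\bar\nu_W(\cdot+y)-\bar\nu_W\|_{L_1}\lesssim p_I\big\{|y|^{1-1/\bar\gamma}+|y|/h\big\}\log(1/|y|).$$

### 4.2 Estimation Procedure

We use the pseudo-outcome of Zeng et al. (2024a) with a particular choice of $\hat\rho$: the labeling frequency in cells that contain about $\log^2n$ units. This $\hat\rho$ is not uniformly consistent.

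**Algorithm 1.** Let $\mathcal D_1,\mathcal D_2,\mathcal T$ be independent samples of size $n$. Put $\delta=(\log^2n/n)^{1/d}$. Put $h=n^{-1/(2\gamma+1)}$ if $d=1$, and $h=\delta^{1/\gamma}$ if $d\ge2$.

1. *Nuisance training.* On $\mathcal D_1$, construct any $\hat\mu,\hat\tau,\hat w$ bounded by a constant $C_1$, with $\hat\mu$ and $\hat w$ being $(C_1/h)$-Lipschitz in $(t,s)$. Let $\hat\theta_0(t)$ be the average of $\hat\tau(t,V_i)$ over $\mathcal D_2$.

2. *Labeling frequencies.* Let $\delta_I=\delta p_I^{-1/d}$. Let $\tilde I=I$ in the blinded case and $\tilde I=[-1,1]\times I$ otherwise. If $\delta_I>h$, set $\hat\rho=1$ on $\tilde I$. Otherwise split $\tilde I$ into cubic cells $Q$ of side $1/\lceil1/\delta_I\rceil$, and set $\hat\rho=(1+N_Q')/(1+N_Q)$ on $Q$. Here $N_Q$ counts the units of $\mathcal D_2$ with $Z\in Q$, and $N'_Q$ counts the labeled ones among them.

3. *Pseudo-outcome regression.* On $\mathcal T$, form
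$$\hat\varphi=\Big[\frac{R(Y-\hat\mu)}{\hat\rho}+\hat\mu-\hat\tau\Big]\hat w+\hat\theta_0(A).$$
Let $K$ be a symmetric Lipschitz probability density supported on $[-1,1]$. With $\mathbf g(u)=(1,u,\dots,u^r)^\top$ and $\mathbf k_h(t)=h^{-1}K(t/h)\mathbf g(t/h)$, return
$$\hat\theta=\mathbf e_1^\top\hat{\mathbf D}^{-1}\mathbb P_n[\mathbf k_h(A)\hat\varphi],\qquad \hat{\mathbf D}=\mathbb P_n[\mathbf k_h(A)\mathbf g(A/h)^\top].$$

The choice $\hat\mu=0$ is allowed.

### 4.3 Theoretical Results

Let $\mathcal E_n=\sup_{|t|\le h}\|\hat\tau-\tau\|_t\|\hat w-w\|_t$ be the usual confounding remainder. It vanishes if $A$ is independent of $V$ and $\hat w=1$.

#### 4.3.1 Estimation Error

**Theorem 1.** *Uniformly over $\mathcal P$,*

$$\hat\theta-\theta(0)=O_{\mathbb P}\Big(n^{-\gamma/(2\gamma+1)}+n^{-\beta/d}\log^2n+\mathcal E_n\Big).$$

The errors of $\hat\mu$ and $\hat\rho$ do not appear. When $d=1$, the second term is negligible as soon as $1-1/\gamma>\gamma/(2\gamma+1)$, that is, $\gamma^2-\gamma-1>0$.

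#### 4.3.2 Asymptotic Normality

Let $\varphi$ be the pseudo-outcome built from the true nuisance functions. Let $\tilde\theta$ and $\bar\theta$ be the results of Step 3 with $\hat\varphi$ replaced by $\varphi$ and by $\theta(A)$, respectively. Put $\mathbf D=\mathbb E\hat{\mathbf D}$, and

$$\boldsymbol\xi=\mathbf k_h(A)\{\hat\varphi-\theta(A)\},\qquad v_n=h\operatorname{Var}(\mathbf e_1^\top\mathbf D^{-1}\boldsymbol\xi\mid\mathcal D_1,\mathcal D_2).$$

**Theorem 2.** *Suppose that $d=1$, $\gamma>(1+\sqrt5)/2$ and $\mathcal E_n=o_{\mathbb P}((nh)^{-1/2})$.*

*(a) Along any sequence of laws in $\mathcal P$ for which $1/v_n=O_{\mathbb P}(1)$,*
$$\sqrt{nh/v_n}\,(\hat\theta-\bar\theta)\xrightarrow{d}N(0,1).$$

*(b) Suppose the law is fixed and*
$$h^{-1}\int_{-h}^h\big(\|\hat\mu-\mu\|_t^2+\|\hat\tau-\tau\|_t^2+\|\hat w-w\|_t^2\big)\,dt=o_{\mathbb P}(1).$$
*Then $\hat\theta-\tilde\theta=o_{\mathbb P}((nh)^{-1/2})$.*

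For $\gamma=2$, the oracle $\tilde\theta$ is the local linear estimator whose limit appears in Theorem 3 of Zeng et al. (2024a). Under their regularity conditions, part (b) gives the same bias and variance without (1). Part (a) does not even require $\hat\mu$ to be consistent.

When $d=1$, the proofs use Assumption 4(b) only through two consequences. The density of $S^t$ is comparable to $p_0$, and

$$P\big(\operatorname{dist}(S^t,I)\le1,\ |\partial_tS^t|\le x\big)\lesssim p_I\min(x,1).\tag{2}$$

Both theorems therefore also cover slopes that are bounded away from zero, with no heterogeneity. An example is $S^t=U+t$ and $Y^t=m(U)$, where $m$ is bounded and $U$ has density proportional to $p_0$. Here $\mu(t,s)=m(s-t)$ and $\rho(s)$ are both arbitrary measurable functions of $s$, yet the oracle rate is attained.

## 5 Minimax Lower Bounds

The second exponent in Theorem 1 cannot be improved by any estimator.

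**Theorem 3.** *For every $\gamma>1$, $q\ge1$, $c_0<1$ and $\varepsilon>0$, under either type of labeling,*

$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P}P\big(|\hat\theta-\theta(0)|\ge n^{-\beta/d-\varepsilon}\big)\ge\tfrac12.$$

*This holds within a submodel in which there are no covariates, the law of $(A,S)$ is known, and $Y^t\in\{-1,1\}$ does not depend on $t$.*

The bound thus persists when the treatment has no effect on anyone's outcome, and when at least 99% of units are labeled at every surrogate value. Extra observations of $(A,S)$ do not help.

The proof hides a correlation between $\mu$ and $\rho$ on a scale just below the spacing of the data. The difficulty is that $\mu$ cannot be chosen freely, since it must arise from smooth unit-level curves. We let each curve make small detours, with probabilities that depend on the unit's outcome. These probabilities are chosen by inverting an X-ray transform, so that the resulting regression has the prescribed pattern.

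Now restrict to the laws in $\mathcal P$ under which $A$ is independent of $V$. Let $r_n^*$ be the infimum of those $x$ for which some estimator satisfies $\sup_PP(|\hat\theta-\theta(0)|>x)\le1/4$.

**Corollary 1.** *The minimax rate is*

$$r_n^*=n^{-\min\{\gamma/(2\gamma+1),\ \beta/d\}+o(1)}.$$

*Its exponent equals the oracle exponent $\gamma/(2\gamma+1)$ if and only if $d=1$ and $\gamma\ge(1+\sqrt5)/2$.*

## 6 Discussion

A continuous dose usually makes causal estimation harder. Under surrogate-dependent missingness it can instead make uniformly consistent estimation possible. For one surrogate and blinded labeling, twice differentiable unit-level curves can replace condition (1). In every other case the minimax exponent is below $1/(2d)$ for all $\gamma$, so oracle rates require further assumptions.

Our bounds match in their exponents, but not in their subpolynomial factors. We do not settle asymptotic normality at $\gamma=(1+\sqrt5)/2$, and the estimator uses $\gamma$ and $p_0$. Finally, Assumption 3 does not let labeling depend directly on the covariates. Covariates do not move with the dose, so the averaging studied here gives no protection against irregular dependence on them.

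## Appendix A: Background on Averaging Lemmas

Read the dose as time and the surrogate as position. For $\gamma=2$, the joint density $f(t,s,v)$ of level and slope then solves a kinetic equation

$$\partial_tf+v\cdot\nabla_sf+\nabla_v\cdot(af)=0$$

with a bounded acceleration field $a$. Golse et al. (1988) showed that velocity averages gain half a derivative when there is no acceleration. DiPerna and Lions (1989) obtained a quarter of a derivative when there is. For $\gamma=2$, Lemma 1(a) is a localized form of the latter result. We prove the lemma directly for all $\gamma>1$.

Sharpness of averaging lemmas as function-space estimates has been studied, for instance by DeVore and Petrova (2001). Theorem 3 needs more: a probability law on curves whose marginals follow a prescribed, statistically undetectable pattern. Our construction draws on three existing ideas:

- mixtures and moment matching (Robins and Ritov, 1997; Robins et al., 2009; Zeng et al., 2024b; Aronow and Lopatto, 2026);
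- filtered back-projection (Natterer, 1986);
- the $\delta^{1/\gamma}\times\delta$ geometry of Hölder curves, as in Arias-Castro et al. (2005).

## Appendix B: Proofs

### B.1 Proof of Lemma 1

**Part (a).** By Assumption 4, $|\nu_W|\lesssim p_I/h$, and the support of $\nu_W$ has measure $\lesssim h$. Hence $\|\nu_W\|_{L_2}\lesssim p_Ih^{-1/2}$.

Let $\lambda\ge1$ and $\ell=\min(\lambda^{-1/\gamma},h)$. Let $f\in L_2(\mathbb R^{1+q})$ have Fourier transform supported in $\{\lambda\le|(\zeta,\xi)|\le2\lambda\}$. We claim that

$$\Big|\int f\,\nu_W\Big|\lesssim p_Ih^{-1/2}(\lambda\ell)^{-1/2}\|f\|_{L_2}.\tag{3}$$

This is immediate if $\lambda\ell\le1$, so assume $\lambda\ell>1$.

**Step 1: Reduction to polynomial curves.** Write

$$\int f\,\nu_W=\mathbb E\int dt\int_{-1}^1(1-|u|)\,W(t+\ell u)\,f(t+\ell u,S^{t+\ell u})\,du.$$

The inner integral vanishes outside the event $\Omega_t=\{|t|\le2h,\ \operatorname{dist}(S^t,I)\le C\}$, and $\int P(\Omega_t)\,dt\lesssim hp_I$.

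For $J=(s,v_1,\dots,v_r)$, put $P_J(x)=s+\sum_{i=1}^r v_ix^i/i!$. Taylor's theorem gives

$$S^{t+\ell u}=P_{J_t}(\ell u)+\lambda^{-1}e_t(u),\qquad |e_t|+|e_t'|\lesssim\lambda\ell^\gamma\le1.$$

Since $f$ is band-limited, we have the uniformly convergent expansion

$$f(t+\ell u,S^{t+\ell u})=\sum_{\alpha\in\mathbb N^q}\frac{e_t(u)^\alpha}{\alpha!}f_\alpha\big(t+\ell u,P_{J_t}(\ell u)\big),\qquad f_\alpha=\lambda^{-|\alpha|}\partial_s^\alpha f.$$

Each $f_\alpha$ has spectrum in the same annulus, and $\|f_\alpha\|_{L_2}\le2^{|\alpha|}\|f\|_{L_2}$.

The function $u\mapsto(1-|u|)W(t+\ell u)e_t(u)^\alpha$ vanishes at $\pm1$. Because $\ell\le h$, its Lipschitz constant is at most $C^{1+|\alpha|}/h$. Its Fourier coefficients $b_k$ on $[-1,1]$ therefore satisfy $\sum_k(1+k^2)|b_k|^2\lesssim C^{2|\alpha|}/h^2$.

Define

$$T_kf(t,J)=\int_{-1}^1e^{i\pi ku}f\big(t+\ell u,P_J(\ell u)\big)\,du.$$

Apply Cauchy–Schwarz first in $k$ and then in $dt\otimes dP$. The density of $J_t$ is $\lesssim p_I$ on $\Omega_t$, so

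$$\Big|\int f\,\nu_W\Big|\lesssim\sum_\alpha\frac{C^{|\alpha|}}{\alpha!}\,\frac{(hp_I)^{1/2}}h\Big(p_I\sum_k\frac{\|T_kf_\alpha\|^2}{1+k^2}\Big)^{1/2}.\tag{4}$$

The norm is the Lebesgue $L_2$ norm over $(t,s)\in\mathbb R^{1+q}$ and $|v_i|\le C_0$.

**Step 2: An oscillatory integral.** By Plancherel's theorem in $(t,s)$, (3) follows from (4) once we show, uniformly on the annulus, that

$$\sum_k\frac{M_k}{1+k^2}\lesssim\frac1{\lambda\ell},\qquad M_k=\int\Big|\int_{-1}^1e^{i\Psi(u)}du\Big|^2dv,$$

where

$$\Psi(u)=\pi ku+\zeta\ell u+\xi\cdot\sum_{i=1}^r v_i(\ell u)^i/i!.$$

Fix a small constant $c>0$. If $|\xi|\ge c\lambda$, integrate first over the component of $v_1$ parallel to $\xi$, extended to all of $\mathbb R$. Plancherel's theorem gives $M_k\lesssim1/(|\xi|\ell)$ for every $k$.

If $|\xi|<c\lambda$, then $|\zeta|\ge\lambda/2$. For $|k|\le c\lambda\ell$ we have $|\Psi'|\ge\lambda\ell/4$ and $|\Psi''|\lesssim\lambda\ell$. Integration by parts then gives $M_k\lesssim(\lambda\ell)^{-2}$. The remaining $k$ contribute $\lesssim\sum_{|k|>c\lambda\ell}k^{-2}\lesssim1/(\lambda\ell)$. This proves (3).

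**Step 3: Summation.** Let $\nu_\lambda$, $\lambda=1,2,4,\dots$, be the orthogonal projections of $\nu_W$ on the annuli. By (3),

$$\|\nu_\lambda\|_{L_2}\lesssim p_Ih^{-1/2}\big\{\lambda^{-(1-1/\gamma)/2}+(\lambda h)^{-1/2}\big\}.$$

A shift by $y$ changes $\nu_\lambda$ by $\lesssim\min(1,\lambda|y|)\|\nu_\lambda\|_{L_2}$ in $L_2$. It changes the part with frequencies below $1$ by $\lesssim|y|p_Ih^{-1/2}$. Sum these bounds and apply Cauchy–Schwarz on a set of measure $\lesssim h$ to obtain (a).

**Part (b).** We may take $y>0$. Put $\ell=y^{1/\bar\gamma}$ and $\eta=y/\ell=\ell^{\bar\gamma-1}$. For continuous $f$ with $|f|\le1$, let $\Gamma(s)=\int_s^{s+y}f$, so that $|\Gamma|\le y$ and $|\Gamma'|\le2$. By duality it suffices to bound $\mathbb E\int W(t)\Gamma'(S^t)\,dt$.

A dot denotes $\partial_t$. Let $u_t=(S^{t+\ell}-S^t)/\ell$. Then $|u_t-\dot S^t|\lesssim\eta$ and $|\dot u_t|\lesssim\eta/\ell$. With $a_t=u_t/(u_t^2+\eta^2)$ and $\Lambda_t=|\dot S^t|+\eta$, it follows that

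$$|a_t|\lesssim\Lambda_t^{-1},\qquad|\dot a_t|\lesssim\frac{\eta}{\ell\Lambda_t^2},\qquad|1-a_t\dot S^t|\lesssim\frac\eta{\Lambda_t}.$$

Integration by parts gives

$$\int W\Gamma'(S^t)\,dt=\int W(1-a_t\dot S^t)\Gamma'(S^t)\,dt-\int\partial_t(Wa_t)\,\Gamma(S^t)\,dt.$$

By (2), the expectations of $\Lambda_t^{-1}$ and $\Lambda_t^{-2}$ over the event $\{\operatorname{dist}(S^t,I)\le1\}$ are $\lesssim p_I\log(2/\eta)$ and $\lesssim p_I/\eta$, respectively. The expected absolute value of the last display is therefore

$$\lesssim p_I\{(\eta+y/h)\log(2/\eta)+y/\ell\},$$

which gives (b). ∎

### B.2 Proof of Theorem 1

Condition on $\mathcal D_1$ throughout. By Assumption 2, the eigenvalues of $\mathbf D$ are bounded above and away from zero, and $\hat{\mathbf D}-\mathbf D=O_{\mathbb P}((nh)^{-1/2})$. Local polynomials reproduce polynomials of degree $r$, so $\bar\theta-\theta(0)=O_{\mathbb P}(h^\gamma)$. Moreover,

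$$\hat\theta-\bar\theta=\mathbf e_1^\top\hat{\mathbf D}^{-1}\{(\mathbb P_n-\mathbb P)\boldsymbol\xi+\mathbb P\boldsymbol\xi\}.\tag{5}$$

**Step 1: The stochastic term.** In the blinded case call every cell *active*. In the unblinded case call a cell active if it meets $\{|t|\le h\}$. Let $p$ be the density of $Z$. On an active cell $Q\subset\tilde I$ we have $p\gtrsim p_I$, and hence $nP(Q)\gtrsim\log^2n$.

By Chernoff's inequality and a union bound, with probability tending to one all active cells satisfy

$$\tfrac12nP(Q)\le N_Q\le2nP(Q),\qquad N'_Q\ge\tfrac12c_0nP(Q).$$

On this event $\hat\rho\ge c_0/4$ and $|\hat\varphi|\lesssim1$ whenever $|A|\le h$. Thus $(\mathbb P_n-\mathbb P)\boldsymbol\xi=O_{\mathbb P}((nh)^{-1/2})$.

**Step 2: Decomposing the bias.** We have

$$\hat\varphi=\{\hat w(Y-\hat\tau)+\hat\theta_0(A)\}+(R/\hat\rho-1)\,\hat w\,(Y-\hat\mu).$$

Given $A=t$, the mean of the term in braces exceeds $\theta(t)$ by

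$$\mathbb P[(\hat w-w)(\tau-\hat\tau)\mid A=t]+\hat\theta_0(t)-\mathbb P[\hat\tau(t,V)].$$

Its contribution to $\mathbb P\boldsymbol\xi$ is $O_{\mathbb P}(\mathcal E_n+n^{-1/2})$.

For the other term, fix a coordinate $k_h$ of $\mathbf k_h$. Let $\nu(z)$ be the density of $\mathbb E[k_h(A)\hat w(Y-\hat\mu);\,Z\in dz]$. Then $\int_{\tilde I}|\nu|\lesssim p_I$, and

$$|\nu|\lesssim p\ \ \text{(blinded)},\qquad|\nu|\lesssim h^{-1}\mathbf 1\{|t|\le h\}\,p\ \ \text{(unblinded)}.\tag{6}$$

Put $\bar\rho=P(R=1\mid Z\in Q)$ on each active cell $Q$, and $\bar\rho=1$ elsewhere. By Assumption 3 the remaining bias is $B_1+B_2$, where

$$B_1=\sum_{Q\text{ active}}\Big(\frac1{\hat\rho_Q}-\frac1{\bar\rho_Q}\Big)\int_Q\rho\,\nu,\qquad B_2=\int\Big(\frac\rho{\bar\rho}-1\Big)\nu.$$

**Step 3: Bounding $B_1$.** Given the counts $N_Q$, the $N'_Q$ are independent binomial variables, and

$$\mathbb E[1/\hat\rho_Q\mid N_Q]=\{1-(1-\bar\rho_Q)^{N_Q+1}\}/\bar\rho_Q.$$

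Hoeffding's inequality and the bound $1/\hat\rho_Q\le N_Q+1$ give $\operatorname{Var}(1/\hat\rho_Q\mid N_Q)\lesssim1/(N_Q+1)$.

Suppose all active cells have $N_Q\ge nP(Q)/2$. Then $B_1$ has conditional mean $O(e^{-c\log^2n})$ and conditional variance

$$\lesssim\sum_Q\frac{(\int_Q|\nu|)^2}{nP(Q)}\le\frac1n\int\frac{\nu^2}p.$$

By (6), $B_1$ is $O_{\mathbb P}(n^{-1/2})$ in the blinded case and $O_{\mathbb P}((nh)^{-1/2})$ otherwise.

**Step 4: Bounding $B_2$.** An unsplit block, for which $\delta_I>h$, contributes $\lesssim p_I$.

On an active cell, $\int_Q(\rho/\bar\rho-1)p=0$. Write $\nu_Q$ and $p_Q$ for Lebesgue averages over $Q$. Subtracting $(\nu_Q/p_Q)p$ from $\nu$ gives

$$\Big|\int_Q\Big(\frac\rho{\bar\rho}-1\Big)\nu\Big|\lesssim\int_Q|\nu-\nu_Q|+\frac{|\nu_Q|}{p_Q}\int_Q|p-p_Q|.$$

By (6), $|\nu_Q|/p_Q$ is $\lesssim1$ in the blinded case and $\lesssim1/h$ otherwise. Also, for every integrable $u$,

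$$\sum_{Q\subset\tilde I}\int_Q|u-u_Q|\le2^d\sup_{|y|_\infty\le\delta_I}\|u(\cdot+y)-u\|_{L_1}.$$

Let $\chi_I(s)=(1-\operatorname{dist}(s,I))_+$. By Assumption 1, on the active cells of $\tilde I$ the function $\nu$ agrees with $\nu_W$ (or with $\bar\nu_W$, if blinded) for the $(I,h)$-admissible weight

$$W(t)=\chi_I(S^t)\,k_h(t)\,\pi(t\mid V)\,\hat w(t,V)\{Y^t-\hat\mu(t,V,S^t)\}.$$

In the blinded case, $p$ arises in the same way from the $(I,1)$-admissible weight $\chi_I(S^t)\pi(t\mid V)$. In the unblinded case, $p/h$ arises from that weight multiplied by $h^{-1}\min\{1,(3-|t|/h)_+\}$, which is $(I,3h)$-admissible. Lemma 1 therefore applies to both terms.

If $d\ge2$, part (a) gives

$$|B_2|\lesssim\sum_Ip_I\{\delta_I^\beta+(\delta_I/h)^{1/2}\}\lesssim\delta^\beta+(\delta/h)^{1/2}=2\delta^\beta.$$

The sum also covers the unsplit blocks. In this case $h^\gamma$ and $(nh)^{-1/2}$ are at most $\delta^\beta$.

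If $d=1$, use part (b), the inequality $\min(1,x)\le x^{3/4}$, and $\sum_Ip_I^{1/4}<\infty$. These give

$$|B_2|\lesssim\{\delta^{1-1/\bar\gamma}+(\delta/h)^{3/4}\}\log n\lesssim n^{-(1-1/\bar\gamma)}\log^2n+o\big((nh)^{-1/2}\big).\tag{7}$$

For $\gamma\ge2$ the first term on the right is also $o((nh)^{-1/2})$. Combining the four steps with (5) proves the theorem. ∎

### B.3 Proof of Theorem 2

The assumption on $\gamma$ gives $1-1/\bar\gamma>\gamma/(2\gamma+1)$. Labeling is blinded because $d=1$. Steps 2 and 3 above, together with (7), yield $\mathbb P\boldsymbol\xi=o_{\mathbb P}((nh)^{-1/2})$. By (5),

$$\hat\theta-\bar\theta=\mathbf e_1^\top\mathbf D^{-1}(\mathbb P_n-\mathbb P)\boldsymbol\xi+o_{\mathbb P}\big((nh)^{-1/2}\big).$$

On the event of Step 1, the summands are conditionally independent, bounded by $C/h$, and have variance $v_n/h$. The Berry–Esseen bound is then $\lesssim(nhv_n)^{-1/2}$, which proves (a).

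For (b), the identity $\mathbb E[\varphi\mid A]=\theta(A)$ gives

$$\hat\theta-\tilde\theta=\mathbf e_1^\top\hat{\mathbf D}^{-1}\big\{(\mathbb P_n-\mathbb P)[\mathbf k_h(A)(\hat\varphi-\varphi)]+\mathbb P\boldsymbol\xi\big\}.$$

By Chebyshev's inequality it suffices to show that $h^{-1}\int_{-h}^h\|\hat\varphi-\varphi\|_t^2\,dt=o_{\mathbb P}(1)$. All factors in the pseudo-outcomes are bounded on the event of Step 1. The hypothesis controls $\hat\mu$, $\hat\tau$ and $\hat w$, and hence also $\hat\theta_0$.

It remains to control $\hat\rho$. For a fixed law, every block is eventually split, and $\bar\rho\to\rho$ almost everywhere by Lebesgue's differentiation theorem. Also $\mathbb E(\hat\rho-\bar\rho)^2\lesssim1/\log^2n$ pointwise. By dominated convergence,

$$\sup_{|t|\le h}\|\hat\rho-\rho\|_t^2\lesssim\int(\hat\rho-\rho)^2p_0=o_{\mathbb P}(1).$$

This proves (b). ∎

### B.4 Proof of Theorem 3

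The letters $\delta,\ell,\lambda,\eta$ are redefined in this proof. Fix a small $\epsilon>0$ and an integer $L>1/\epsilon$. Put

$$\delta=n^{-(1+\epsilon)/d},\qquad\ell=\delta^{1/\gamma},\qquad M=n^\epsilon,\qquad\lambda=M/\delta,\qquad\kappa=\delta^\beta/M^2.$$

A quantity is *negligible* if it is uniformly $O(n^{-N})$ for every $N$. We write $z=s$ or $z=(t,s)$ according to the type of labeling. The two hypotheses are indexed by $\sigma=\pm1$.

**Step 1: An undetectable pattern.** Let $\psi\ge0$ be smooth and supported in $(-1,1)^d$, with integer translates summing to one. For $j\in\mathbb Z^d$, put $\psi_j(z)=\psi(z/\delta-j)$ and $Q_j=\delta(j+[-1,1)^d)$. Each point lies in $2^d$ of these cubes.

Let the $\omega_j$ be independent and uniform on $[0,2\pi]$, and let $\phi_j(z)=\omega_j+\lambda s_1$. Choose $\eta\in(0,1)$ with $\{(1-\eta)/(1+\eta)\}^{2^d}\ge c_0$. Define

$$\rho_\omega(z)=\prod_{j:\,z\in Q_j}\frac{1+\eta\cos\phi_j(z)}{1+\eta},\qquad\Phi(x)=\frac{\cos Lx}{1+\eta\cos x},\qquad F_\omega=\sum_j\psi_j\,\Phi(\phi_j).$$

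Then $c_0\le\rho_\omega\le1$. Write $\Phi(x)=\sum_l\Phi_le^{ilx}$. The Fourier series of the Poisson kernel gives

$$\Phi_0=\frac1{\sqrt{1-\eta^2}}\Big(\frac{\sqrt{1-\eta^2}-1}\eta\Big)^L\ne0.$$

Let $(A,S)$ have a fixed law under which $Z$ has a bounded density. Let $\Theta(t,s)\in[0,1]$ be nonrandom. Define $\tilde P_{\sigma,\omega}$ as follows: given $(A,S)$, the variables $R\in\{0,1\}$ and $Y\in\{-1,1\}$ are independent, with means $\rho_\omega$ and $\sigma\kappa\Theta F_\omega$. We claim that the laws of the observed data satisfy

$$\operatorname{TV}\big(\mathbb E_\omega\tilde P_{+,\omega}^n,\ \mathbb E_\omega\tilde P_{-,\omega}^n\big)\lesssim n(n\delta^d)^L.\tag{8}$$

To prove this, condition on all $(A_i,S_i)$, and let $N_j$ count the $Z_i$ in $Q_j$. An observation contributes either $1-\rho_\omega$ or $\frac12(\rho_\omega+\sigma Y_i\kappa\Theta\rho_\omega F_\omega)$ to the likelihood. In $\rho_\omega F_\omega$, the denominator of each $\Phi(\phi_j)$ cancels.

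Expand the product over observations. In each term, $\omega_j$ enters through some number $l_j$ of factors $\cos L\phi_j(Z_i)$ and at most $N_j-l_j$ factors $1+\eta\cos\phi_j(Z_i)$. The power of $\sigma$ in that term is $\sum_jl_j$.

If this power is odd, then some $l_j$ is odd. As a function of that $\omega_j$, the first group of factors contains only frequencies that are odd multiples of $L$. If $N_j\le L$, the second group has degree at most $L-1$, so the term has mean zero.

The two mixture likelihoods therefore coincide when $\max_jN_j\le L$. The complementary event has probability at most $\sum_j\{nP(Q_j)\}^{L+1}\lesssim n(n\delta^d)^L$. This proves (8), whose right side is $n^{1-\epsilon L}\to0$.

**Step 2: A family of potential outcome laws.** Let $U=(U_0,\dots,U_r)$ have independent components in $\mathbb R^q$, and put $X_U(t)=\sum_{i=0}^r U_it^i$. The components are chosen as follows.

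- $U_1$ is uniform on $[-1,1]\times[1,2]^{q-1}$.
- $U_2,\dots,U_r$ are uniform on a cube so small that each coordinate of $H(t)=\sum_{i\ge2}U_it^i$ has derivative at most $1/2$ in absolute value on $[-3,3]$.
- Let $B$ be a constant with $|X_U(t)-U_0|+1\le B$ on $[-3,3]$. The density of $U_0$ is comparable to $p_0$, and equals a constant $u_*$ on the ball of radius $1+2B$.

Let $b$ be smooth with values in $[0,1]$, equal to one on $[-3/4,3/4]$, and supported in $(-1,1)$. Put $b_k(t)=b(t/\ell-k)$ for integers $|k|\le2/\ell$.

Given functions $m(U)$ and $g_k(U)$ bounded by $1/2$, draw $Y\in\{-1,1\}$ and detour indicators $\Delta_k\in\{0,1\}$ with

$$P(Y=y,\ \Delta_k=x\mid U)=\tfrac14\{1+y\,m(U)+(-1)^x\,y\,g_k(U)\}.$$

The implied law of $Y$ given $U$ is the same for every $k$. We take the $\Delta_k$ to be conditionally independent given $(U,Y)$.

Independently, draw a fair bit $\varsigma$ and a variable $\Xi$ with a smooth density supported in $[-1,1]$. Set

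$$Y^t=Y,\qquad S^t=X_U(t)+\delta\,\Xi\,\mathbf e_1\sum_{k\equiv\varsigma\ (\mathrm{mod}\ 2)}\Delta_kb_k(t).$$

Draw $A$ independently with density $(1-|t|)_+$, and label with probability $\rho_\omega(Z)$.

Assumptions 1–3 hold by construction. Assumption 4(a) holds because $\delta\ell^{-\gamma}=1$. For a fixed $t$ and given $\varsigma$, at most one $\Delta_k$ affects $J_t$, and that $\Delta_k$ is a fair bit independent of $U$. Hence $J_t$ is a triangular linear image of $U$, with constant Jacobian, plus an independent bounded shift. This gives Assumption 4(b), with constants that depend only on $(\gamma,q,p_0)$. It also shows that the law of $(A,S)$ does not depend on $m$ or on the $g_k$.

Conditioning on $(U,\varsigma,\Xi)$ gives, for bounded $f$,

$$\mathbb E[Yf(S^t)]=\mathbb E[m(U)f(S^t)]+\frac14\sum_k\mathbb E\Big[g_k(U)\big\{f(X_U(t))-f(X_U(t)+\delta\Xi b_k(t)\mathbf e_1)\big\}\Big].\tag{9}$$

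Fix a nonzero smooth function $\vartheta$ with values in $[0,1]$, supported in the unit ball. Take

$$m(U)=\sigma\kappa\Phi_0\vartheta(U_0),\qquad\Theta(t,s)=\mathbb E\,\vartheta(s-S^t+U_0).$$

The function $\Theta$ can be computed with $m=g_k=0$, so it does not depend on $(\sigma,\omega)$. Its derivatives of order $N$ are $O(\delta^{-N})$. It is supported in $|s|\le1+B$, where both $S^t$ and $X_U(t)$ have density $u_*$.

The first term on the right of (9) has density $\sigma\kappa u_*\Phi_0\Theta$. Moreover, for every choice of the $g_k$,

$$\theta(t)\equiv\sigma\kappa\Phi_0u_*\int\vartheta.\tag{10}$$

**Step 3: Choosing the detour probabilities.** Let $\chi\ge0$ be smooth and supported in $[-3/4,3/4]$, with integer translates summing to one. Put

$$a_{jk}(t,s)=\chi(t/\ell-k)\,\Theta(t,s)\,\psi_j(z),\qquad\tilde\Phi(x)=\sum_{l\ne0}\frac{\Phi_l\,e^{ilx}}{i\pi\operatorname{sgn}l}.$$

The function $\tilde\Phi$ is real and smooth, and it has mean zero. Only polynomially many of the $a_{jk}$ are nonzero. Define

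$$F_k=\sum_ja_{jk}\{\Phi(\phi_j)-\Phi_0\},\qquad\tilde F_k=\sum_ja_{jk}\tilde\Phi(\phi_j),\qquad G_k(U)=\int\partial_{s_1}\tilde F_k\big(u,X_U(u)\big)\,du.$$

Let $g_k$ be $4\sigma\kappa G_k$ clipped to $[-1/2,1/2]$. Call the resulting law $P_{\sigma,\omega}$. By Step 2, it belongs to $\mathcal P$ for every $\omega$.

We now show that clipping has a negligible effect. Fix $U$ and $k$. Let $T_j$ be the measure of the set of doses in the support of $b_k$ at which the curve $X_U$ has $z\in Q_j$. As a function of $\omega$, the variable $G_k(U)$ is a sum over $j$ of independent mean-zero terms bounded by $C\lambda T_j$.

We always have $\sum_jT_j\lesssim\ell$. If $d\ge2$, we also have $T_j\le4\delta$, because one coordinate of $z$ increases at speed at least $1/2$. That coordinate is the dose in the unblinded case and $s_2$ in the blinded case. Hence

$$\sum_j\lambda^2T_j^2\lesssim\begin{cases}M^2(\ell/\delta)^2,&d=1,\\ M^2\,\ell/\delta,&d\ge2.\end{cases}$$

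In both cases the bound equals $M^2\delta^{-2\beta}$. Hoeffding's inequality gives

$$P_\omega(|4\kappa G_k(U)|>1/2)\le2e^{-cM^2}.$$

Since $|G_k|\lesssim\lambda$, the quantity $\mathbb E_\omega\sum_k\mathbb E_U|g_k-4\sigma\kappa G_k|$ is negligible.

**Step 4: Back-projection.** We claim that for $|t|\le1$, the density of $\mathbb E[G_k(U);\,X_U(t)\in ds]$ equals $u_*F_k(t,s)$ up to a negligible error. Both are supported in a fixed ball.

If $G_k(U)\ne0$, then $|U_0|\le1+2B$. The density in question is therefore exactly

$$u_*\,\mathbb E\int\partial_{s_1}\tilde F_k\big(t+u,\ s+uU_1+H(t+u)-H(t)\big)\,du.$$

Condition on everything except the first coordinate $v$ of $U_1$. Let $c_\pm(u)$ be the argument of $\tilde F_k$ when $v=\pm1$. Since $\partial_{s_1}=u^{-1}\partial_v$ here, averaging over $v\in[-1,1]$ turns the integral into

$$\frac12\int\big\{\tilde F_k(c_+(u))-\tilde F_k(c_-(u))\big\}\frac{du}u.\tag{11}$$

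The first surrogate coordinate of $c_\pm(u)$ is $s_1\pm y$, where $y=u\pm\{H_1(t+u)-H_1(t)\}$. The map $u\mapsto y$ fixes $0$ and has derivative in $[1/2,3/2]$. Changing variables gives

$$\mathrm{p.v.}\!\int a_{jk}(c_\pm(u))\,e^{\pm il\lambda y}\,\frac{du}u=\mathcal I(\pm l\lambda),\qquad\mathcal I(x)=\mathrm{p.v.}\!\int a(y)e^{ixy}\frac{dy}y,$$

where $a(y)=a_{jk}(c_\pm(u(y)))\,y\,u'(y)/u(y)$. The function $a$ is smooth with bounded support. It satisfies $a(0)=a_{jk}(t,s)$ and $|a^{(N)}|\lesssim\delta^{-N}$.

By the Dirichlet integral, $\mathcal I(x)\to\pm i\pi a(0)$ as $x\to\pm\infty$. Integration by parts gives

$$\mathcal I'(x)=i\int a(y)e^{ixy}\,dy=O\big((\delta|x|)^{-N}\big).$$

Integrating this bound in $x$, we obtain for every $N\ge2$ and $l\ne0$ that

$$\mathcal I(\pm l\lambda)=\pm i\pi\operatorname{sgn}(l)\,a_{jk}(t,s)+O(\delta^{-1}M^{1-N}).$$

Multiply by $\Phi_le^{il\phi_j(z)}/(i\pi\operatorname{sgn}l)$ and sum over $j$ and $l$. Since the $\Phi_l$ are absolutely summable, (11) equals $F_k(t,s)$ up to a negligible error. This proves the claim.

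**Step 5: Conclusion.** The detour term in (9) leads to $\mathbb E_\Xi F_k(t,s-\delta\Xi b_k(t)\mathbf e_1)$. This vanishes unless $\chi(t/\ell-k)\ne0$, in which case $b_k(t)=1$. Let $p_\Xi$ be the density of $\Xi$. For $l\ne0$, integration by parts gives

$$\int a_{jk}(t,s-\delta x\mathbf e_1)\,e^{-ilMx}\,p_\Xi(x)\,dx=O(M^{-N}),\tag{12}$$

because all $x$-derivatives of the amplitude are bounded. The detour term is therefore negligible.

For $|t|\le1$ we have $\sum_kF_k=\Theta(F_\omega-\Phi_0)$. By (9) and Steps 3 and 4, the density of $\mathbb E[Y;\,S^t\in ds]$ is

$$\sigma\kappa u_*\Phi_0\Theta+\sigma\kappa u_*\Theta(F_\omega-\Phi_0)=u_*\,\sigma\kappa\,\Theta F_\omega,$$

up to an $L_1$ error whose mean over $\omega$ is negligible.

The density of $S^t$ equals $u_*$ on the support of $\Theta$. Hence $\mathbb E_\omega\operatorname{TV}(P_{\sigma,\omega},\tilde P_{\sigma,\omega})$ is negligible, and the same holds for the $n$-fold products. By (8), the total variation distance between the two mixtures $\mathbb E_\omega P^n_{\pm,\omega}$ tends to zero.

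By (10), $\theta(0)$ takes opposite values of size $c\kappa$ under the two mixtures, where $c>0$ does not depend on $n$. Under one of them, any estimator errs by at least $c\kappa$ with probability at least $1/2-o(1)$. Since $\kappa=n^{-(1+\epsilon)\beta/d-2\epsilon}$ and $\epsilon$ is arbitrary, the theorem follows. ∎

### B.5 Proof of Proposition 1

Blinded labeling is a special case of unblinded labeling, so take $Z=S$. Fix $n$ and the dose distribution. Use Steps 1 and 2 of Section B.4 with that distribution and with

$$L=1,\qquad M=1/\delta,\qquad\kappa=1/(16\|\Phi\|_\infty).$$

We keep $\ell=\delta^{1/\gamma}$ and $\lambda=M/\delta$, and let $\delta\to0$.

For each dose $t$ in the support, let $k(t)$ be an integer nearest to $t/\ell$. For small $\delta$, the function $b_{k(t)}$ equals one at $t$ and zero at all other doses in the support. Put

$$g_{k(t)}(U)=4\sigma\kappa\,\Theta(t,X_U(t))\{F_\omega(X_U(t))-\Phi_0\},$$

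and set the other $g_k$ to zero. Then $|m|\le1/2$ and $|g_k|\le1/2$.

In (9), the term without a detour has density exactly $\sigma\kappa u_*\Theta(F_\omega-\Phi_0)$. The detour term is $O(1/M)$, as in (12), since only boundedly many $j$ contribute at each $s$. Thus $\operatorname{TV}(P_{\sigma,\omega},\tilde P_{\sigma,\omega})\lesssim\delta$.

By (8), the distance between the two mixtures is $\lesssim n\delta+n^2\delta^q$, which tends to zero. By (10), $\theta(0)=\pm c$ for a constant $c>0$ that does not depend on $n$, $\delta$ or the dose distribution. ∎

### B.6 Proof of Corollary 1

For the upper bound, split the sample into three parts and apply Theorem 1 with $\hat w=1$ and $\hat\mu=\hat\tau=0$. Theorem 3 gives $r_n^*\ge n^{-\beta/d-o(1)}$.

The remaining bound is the usual two-point argument. Take $R=1$, $S^t=X_U(t)$ and $Y^t=\theta(t)+e$, where $e$ is independent noise with density $\cos^2(\pi x/2)$ on $[-1,1]$. Compare $\theta=0$ with $\theta(t)=ch^\gamma b(t/h)$, where $h=n^{-1/(2\gamma+1)}$. The square root of the noise density is Lipschitz, so the squared Hellinger distance between the two samples is $\lesssim nc^2h^{2\gamma+1}=c^2$. For small $c$ this gives $r_n^*\gtrsim n^{-\gamma/(2\gamma+1)}$.

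Finally, if $d\ge2$, then $\beta/d<1/4<\gamma/(2\gamma+1)$. If $d=1$, then $\beta\ge\gamma/(2\gamma+1)$ holds exactly when $\gamma^2-\gamma-1\ge0$. ∎
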